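# A Short Proof of the Ordering and Properties of Multivariate Fidelities

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuradha, Mishra, Leditzky, and Wilde proposed three quantum versions of the average pairwise fidelity: the average pairwise $z$-fidelities, a semi-definite programming (SDP) fidelity, and a secrecy-based fidelity. Their main result gives a chain of inequalities for these quantities and shows that they have the basic properties of a fidelity. We give a short proof for arbitrary finite tuples of finite-dimensional states. The SDP and secrecy-based fidelities turn out to be equal: both are the largest average overlap of purifications of the states. The inequalities and properties then take a few lines each. Data processing for the $z$-fidelities with $z\ge1/2$, which the original proof imports, is derived from the scalar three-lines theorem. We also recover the original uniform continuity bounds, which concern the SDP and secrecy-based fidelities and the cases $z\in\{1/2,1\}$, with a smaller constant in three of them.

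## 1 Introduction

Fidelity is the usual way of saying how much two quantum states resemble each other. It is easy to work with largely because of Uhlmann's theorem [Uhl76], which turns statements about fidelity into statements about inner products. Nuradha, Mishra, Leditzky, and Wilde [NMLW24] extended fidelity to several states in a number of ways and analysed the extensions one at a time. The purpose of this paper is to obtain their main result from a single formula of Uhlmann type.

### 1.1 Bivariate and multivariate fidelities

For states $\rho,\sigma$ and $z\in[1/2,\infty)$, the $z$-fidelity [AD15, NMLW24] is
$$F_z(\rho,\sigma):=\big\|\rho^{1/4z}\sigma^{1/4z}\big\|_{2z}^{2z}.$$
The choice $z=1/2$ gives the Uhlmann fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and $z=1$ gives the Holevo fidelity $F_H(\rho,\sigma)=\operatorname{Tr}[\sqrt\rho\sqrt\sigma]$. The Bures and Hellinger distances are $d_B:=\sqrt{2(1-F)}$ and $d_H:=\sqrt{2(1-F_H)}$.

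Let $\vec\rho=(\rho_1,\dots,\rho_r)$ be a tuple of $r\ge2$ states on $\mathbb C^d$. The three variants of [NMLW24] are
$$F_z(\vec\rho):=\frac{2}{r(r-1)}\sum_{i<j}F_z(\rho_i,\rho_j),$$
$$F_{\rm SDP}(\vec\rho):=\frac1{r(r-1)}\inf_{Y_1,\dots,Y_r\ge0}\Big\{\sum_i\operatorname{Tr}[Y_i\rho_i]:\ \sum_i|i\rangle\langle i|\otimes Y_i\ge\sum_{i\ne j}|i\rangle\langle j|\otimes I\Big\},$$
$$F_S(\vec\rho):=\frac{rS(\vec\rho)^2-1}{r-1},\qquad\text{where}\quad S(\vec\rho):=\max_\sigma\frac1r\sum_iF(\rho_i,\sigma).$$
Here $\sigma$ ranges over states, and $S$ is the secrecy measure of [KRS09]. We write $F_U(\vec\rho)$ and $F_H(\vec\rho)$ for $F_z(\vec\rho)$ at $z=1/2$ and $z=1$.

### 1.2 Contributions

We prove the following theorem. None of the states is assumed to be invertible.

**Theorem 1.1 (Relations, properties, and continuity).** *Let $r\ge2$, and let all systems be finite-dimensional.*

**(a) Relations.** *On every tuple of $r$ states,*
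$$F_H\le F_S=F_{\rm SDP}\le F_U\le\sqrt{F_H}.$$

**(b) Properties.** *Let $\mathbf F$ be $F_{\rm SDP}$, $F_S$, or $F_z$ with $z\in[1/2,\infty)$. Then the following hold.*

1. *Classical reduction: if the states commute, with eigenvalues $\rho_i(x)$ in a common eigenbasis, then $\mathbf F(\vec\rho)=\frac2{r(r-1)}\sum_{i<j}\sum_x\sqrt{\rho_i(x)\rho_j(x)}$.*
2. *Data processing: $\mathbf F(\vec\rho)\le\mathbf F(\mathcal N(\rho_1),\dots,\mathcal N(\rho_r))$ for every quantum channel $\mathcal N$.*
3. *Symmetry: $\mathbf F$ is unchanged when the states are permuted.*
4. *Faithfulness: $0\le\mathbf F(\vec\rho)\le1$, and $\mathbf F(\vec\rho)=1$ if and only if $\rho_1=\dots=\rho_r$.*
5. *Orthogonality: $\mathbf F(\vec\rho)=0$ if and only if $\rho_i\rho_j=0$ for all $i\ne j$.*
6. *Direct sums: if $\rho_i=\sum_xp(x)|x\rangle\langle x|\otimes\rho_i^x$ for a probability distribution $p$ on a finite set and states $\rho_i^x$, then $\mathbf F(\vec\rho)=\sum_xp(x)\mathbf F(\vec\rho^{\,x})$.*
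7. *Joint concavity: $\mathbf F\big(\sum_xp(x)\vec\rho^{\,x}\big)\ge\sum_xp(x)\mathbf F(\vec\rho^{\,x})$.*

**(c) Uniform continuity.** *For tuples $\vec\rho$ and $\vec\sigma$ of states on the same system,*
$$|\mathbf F(\vec\rho)-\mathbf F(\vec\sigma)|\le\frac2r\sum_id_B(\rho_i,\sigma_i)\qquad\text{for }\mathbf F\in\{F_U,F_S,F_{\rm SDP}\},\tag{1.1}$$
$$|F_H(\vec\rho)-F_H(\vec\sigma)|\le\frac2r\sum_id_H(\rho_i,\sigma_i).\tag{1.2}$$
*If $\varepsilon\in[0,1]$ and $\frac1r\sum_iF(\rho_i,\sigma_i)\ge1-\varepsilon$, then*
$$|F_{\rm SDP}(\vec\rho)-F_{\rm SDP}(\vec\sigma)|\le\frac r{r-1}\sqrt{\varepsilon(2-\varepsilon)}.\tag{1.3}$$

In the numbering of the arXiv version of [NMLW24], part (a) contains Theorem 5.33, where the equality appears as $F_S\le F_{\rm SDP}$. Part (b) contains Theorems 5.5, 5.15, and 5.30. Part (c) contains Proposition 5.4, Corollary 5.14, and Proposition 5.29. The constant $2$ in (1.1) and (1.2) replaces $2\sqrt2$ for $F_U$ and $F_H$, and $2\sqrt2\,r/(r-1)$ for $F_S$. The log-Euclidean, geometric, measured, and preparation fidelities of that paper are not treated here.

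The original argument occupies Appendices A.4–A.9, A.15–A.17, and A.19 of [NMLW24]. For $F_{\rm SDP}$ it passes through an auxiliary "$K^\star$-representation", established in four steps that end with a limit over invertible states. For $F_S$ it purifies a classical–quantum state and writes contractions as averages of unitaries. Data processing, direct sums, and continuity are proved separately for the two quantities. For $F_z$ it relies on data processing for the $\alpha$-$z$ Rényi divergences [Zha20] and on monotonicity in $z$ [LT15].

The simplification comes from letting the purifying system have any dimension $n\ge d$. For every such $n$, the best average overlap of purifications is $F_S$. For $n=rd$, it is also the dual program of $F_{\rm SDP}$. So there is only one quantity to study, and the auxiliary steps above are not needed. Beyond elementary linear algebra, we use three textbook facts, all stated in Section 2.

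Several ingredients have earlier sources.

- A purification formula for $F_S$ is in [NMLW24, Proposition 5.25]. That paper also uses canonical purifications for $F_H\le F_S$, Gram matrices for $F_S\le F_{\rm SDP}$, and the trace distance of pure states for (1.3). We keep these ideas.
- Afham, Kueng, and Ferrie [AKF22] studied $S$ through Gram matrices and proved a bound equivalent to $F_S\le F_U$. The inequality $F\le\sqrt{F_H}$ is in [ANSV08].
- We have not found $F_S=F_{\rm SDP}$ stated elsewhere. It is, however, a complex-matrix counterpart of the correspondence between Wasserstein barycenters and multimarginal transport [AC11]. See [BJL19] for the matrix setting and [DPK+25] for the SDP in the real Gaussian case.
- Data processing for $F_z$ is known [Hia13, AD15, Zha20]. Our proof follows the interpolation method of Beigi [Bei13]. Weighted $L_p$ contractions are combined with variational formulas for this purpose in [HJ24], and independent left and right weights are used in [Cha26, Section 3.2]. We claim only a short, direct version of the argument.

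### 1.3 Paper organization

Section 2 fixes notation and proves two lemmas on purifications. Section 3 gives the common formula for $F_S$ and $F_{\rm SDP}$, and Section 4 deduces Theorem 1.1. Section 5 concludes. The interpolation argument is in Appendix A.

## 2 Notations and background

We write $\|\cdot\|_p$ for the Schatten norms, $\langle A,B\rangle:=\operatorname{Tr}[A^\dagger B]$, and $\mathfrak R$ for the real part. A channel has the form $\mathcal N(\rho)=\sum_{k=1}^mN_k\rho N_k^\dagger$ with $\sum_kN_k^\dagger N_k=I$. Its adjoint $\mathcal N^\dagger(X)=\sum_kN_k^\dagger XN_k$ is a compression of $I_m\otimes X$ by an isometry. Hence $\mathcal N^\dagger(I)=I$ and $\|\mathcal N^\dagger(X)\|_\infty\le\|X\|_\infty$.

The three facts that we quote are the following.

- **Hölder's inequality** [Bha97, Section IV.2]. If $p,q,s\in[1,\infty]$ and $1/p+1/q+1/s=1$, then $|\operatorname{Tr}[XYZ]|\le\|XYZ\|_1\le\|X\|_p\|Y\|_q\|Z\|_s$.
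- **Slater's theorem** [Wat18, Theorem 1.18]. Let $\Phi$ be a Hermiticity-preserving linear map, and let $C,D$ be Hermitian. Suppose that $\Phi(X)=D$ for some $X\ge0$ and that $\Phi^\dagger(Y)>C$ for some Hermitian $Y$. Then
$$\inf_{Y=Y^\dagger}\{\operatorname{Tr}[DY]:\Phi^\dagger(Y)\ge C\}=\max_{X\ge0}\{\operatorname{Tr}[CX]:\Phi(X)=D\}.$$
- **The three-lines theorem** [RS75, Appendix to Section IX.4]. Let $g$ be an entire function that is bounded on the strip $0\le\mathfrak Rw\le1$. If $|g(it)|\le M_0$ and $|g(1+it)|\le M_1$ for all real $t$, then $|g(\theta)|\le M_0^{1-\theta}M_1^\theta$ for $\theta\in[0,1]$.

Following Uhlmann, we write purifications as matrices. An *amplitude* of a state $\rho$ on $\mathbb C^d$ is a $d\times n$ matrix $A$ with $AA^\dagger=\rho$. In particular, $\|A\|_2=1$. The *width* $n$ is the dimension of the purifying system. We always take $n\ge d$, and amplitudes that appear in the same inner product have the same width.

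The first lemma is Uhlmann's theorem with an operator inserted.

**Lemma 2.1 (Overlaps of amplitudes).** *Let $A$ and $B$ be amplitudes of $\rho$ and $\sigma$, and let $X$ be a $d\times d$ matrix. Then*
$$|\langle A,XB\rangle|\le\|\sqrt\rho\,X\sqrt\sigma\|_1 .$$
*For every $B$, some $A$ satisfies $\langle A,XB\rangle=\|\sqrt\rho\,X\sqrt\sigma\|_1$.*

*Proof.* By the singular value decomposition, the amplitudes are exactly the matrices $A=\sqrt\rho\,V$ and $B=\sqrt\sigma\,W$ with $VV^\dagger=WW^\dagger=I$. Then $\langle A,XB\rangle=\operatorname{Tr}[WV^\dagger\sqrt\rho\,X\sqrt\sigma]$, and $WV^\dagger$ is a contraction. This gives the bound. Taking $V=U^\dagger W$ makes $WV^\dagger$ equal to any prescribed unitary $U$, so the polar decomposition of $\sqrt\rho\,X\sqrt\sigma$ gives equality. ∎

**Lemma 2.2 (Action of a channel).** *Let $\mathcal N$ be a channel, and let $A,B$ be amplitudes of $\rho,\sigma$ whose width is also at least the output dimension. Then $\hat A:=[\,N_1A\ \cdots\ N_mA\,]$ is an amplitude of $\mathcal N(\rho)$, and similarly for $\hat B$. For every operator $X$ on the output space,*
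$$\langle\hat A,X\hat B\rangle=\langle A,\mathcal N^\dagger(X)B\rangle,\tag{2.1}$$
$$\big\|\sqrt\rho\;\mathcal N^\dagger(X)\sqrt\sigma\big\|_1\le\big\|\sqrt{\mathcal N(\rho)}\,X\sqrt{\mathcal N(\sigma)}\big\|_1.\tag{2.2}$$

*Proof.* Block multiplication gives $\hat A\hat A^\dagger=\mathcal N(\rho)$ and (2.1). By Lemma 2.1, we can choose $A$ so that the right side of (2.1) equals the left side of (2.2). Applying the bound in Lemma 2.1 to $\hat A$ and $\hat B$ gives (2.2). ∎

## 3 A common form of the SDP and secrecy-based fidelities

For a tuple $\vec A=(A_1,\dots,A_r)$ of amplitudes, define the *average overlap*
$$\Omega(\vec A):=\frac1{r(r-1)}\sum_{i\ne j}\langle A_i,A_j\rangle=\frac1{r-1}\Big(\frac1r\Big\|\sum_iA_i\Big\|_2^2-1\Big).\tag{3.1}$$

**Proposition 3.1 (Multivariate Uhlmann formula).** *For every tuple $\vec\rho$ of states on $\mathbb C^d$ and every $n\ge d$,*
$$F_S(\vec\rho)=F_{\rm SDP}(\vec\rho)=\max_{\vec A}\Omega(\vec A),\tag{3.2}$$
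*where $A_i$ ranges over the amplitudes of $\rho_i$ of width $n$.*

*Proof.* Every state has an amplitude of width $n$, and every $d\times n$ matrix $B$ with $\|B\|_2=1$ is an amplitude of a state. By Lemma 2.1 with $X=I$, each $A_i$ can be optimized separately against the same $B$. Exchanging the two maxima gives
$$rS(\vec\rho)=\max_{\|B\|_2=1}\ \max_{\vec A}\ \mathfrak R\Big\langle\sum_iA_i,B\Big\rangle=\max_{\vec A}\Big\|\sum_iA_i\Big\|_2 .$$
By (3.1), this says that $F_S(\vec\rho)=\max\Omega$. In particular, the maximum does not depend on $n$.

For $F_{\rm SDP}$, apply Slater's theorem to
$$C=\sum_{i\ne j}|i\rangle\langle j|\otimes I,\qquad D=\sum_i|i\rangle\langle i|\otimes\rho_i,$$
and the map $\Phi=\Phi^\dagger$ that erases off-diagonal blocks. Its hypotheses hold with $X=D$ and $Y=rI$, because $C\le(r-1)I$. The constraints $Y_i\ge0$ are automatic, because the diagonal blocks of $C$ vanish. Thus
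$$r(r-1)F_{\rm SDP}(\vec\rho)=\max\Big\{\sum_{i\ne j}\operatorname{Tr}[X_{ij}]:\ X\ge0,\ X_{ii}=\rho_i\Big\}.$$
A block matrix $X$ is positive semi-definite exactly when $X_{ij}=A_iA_j^\dagger$ for some $d\times rd$ matrices $A_i$. The conditions $X_{ii}=\rho_i$ say that these matrices are amplitudes, and the objective is then $r(r-1)\Omega(\vec A)$. So $F_{\rm SDP}(\vec\rho)$ is the same maximum, taken at $n=rd$. ∎

The next two remarks are not used in the proof of Theorem 1.1.

**Remark 3.2 ($K^\star$-representation).** Fix purifications $|\phi_i\rangle$ of $\rho_i$ with a $d$-dimensional reference system, and put $|\psi\rangle=r^{-1/2}\sum_i|i\rangle|\phi_i\rangle$. The $K^\star$-representation of [NMLW24] is the supremum of $(\langle\psi|K\otimes I|\psi\rangle-1)/(r-1)$ over $K\ge0$ with identity diagonal blocks, where $K$ acts on the index and reference systems.

These $K$ are exactly those with $K_{ij}=V_i^\dagger V_j$ for isometries $V_i:\mathbb C^d\to\mathbb C^{rd}$. The vectors $(V_i\otimes I)|\phi_i\rangle$ run through all purifications of width $rd$, and the objective is their average overlap. Thus (3.2) and (1.3) also give [NMLW24, Theorems 5.12 and 5.13].

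**Remark 3.3 (Pure states).** Width $n=1$ does not suffice in (3.2), even for pure states. It amounts to restricting $\sigma$ to pure states in the definition of $S$. For the six eigenstates of the Pauli matrices, and $\sigma$ with Bloch vector $s$,
$$\sum_iF(\rho_i,\sigma)=\sum_{k=1}^3\Big(\sqrt{\tfrac{1+s_k}2}+\sqrt{\tfrac{1-s_k}2}\Big),$$
which is maximal only at $s=0$. So the formula of [NMLW24, Corollary 5.27], which optimizes over phases only, gives less than $F_S$ on this tuple.

## 4 Relations and properties of the multivariate fidelities

### 4.1 Relations between the fidelities

*Proof of Theorem 1.1(a).* The equality is Proposition 3.1. The amplitudes $A_i=\sqrt{\rho_i}$ have average overlap $F_H(\vec\rho)$, which gives the first inequality. For any amplitudes, $|\langle A_i,A_j\rangle|\le F(\rho_i,\rho_j)$ by Lemma 2.1, which gives the second. Finally, by Hölder's inequality,
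$$F(\rho,\sigma)=\big\|\rho^{1/4}\,(\rho^{1/4}\sigma^{1/4})\,\sigma^{1/4}\big\|_1\le\|\rho^{1/4}\|_4\,\|\rho^{1/4}\sigma^{1/4}\|_2\,\|\sigma^{1/4}\|_4=\sqrt{F_H(\rho,\sigma)}.$$
Average over pairs and use concavity of the square root. ∎

### 4.2 Properties of the fidelities

**Proposition 4.1 (Data processing for $z$-fidelities).** *For $z\in[1/2,\infty)$, states $\rho,\sigma$, and a channel $\mathcal N$, we have $F_z(\rho,\sigma)\le F_z(\mathcal N(\rho),\mathcal N(\sigma))$.*

*Proof.* See Appendix A.1. ∎

*Proof of Theorem 1.1(b).* By Proposition 3.1, it suffices to treat $F_z$ and $F_S$.

*Classical reduction.* For $F_z$, compute in a common eigenbasis. In particular $F_H=F_U$ on commuting tuples, and part (a) places $F_S$ between them.

*Data processing.* For $F_z$, average Proposition 4.1 over pairs. For $F_S$, take optimal amplitudes in (3.2), of width at least the input and output dimensions. By (2.1) with $X=I$, the amplitudes $\hat A_i$ of the states $\mathcal N(\rho_i)$ have the same average overlap.

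*Symmetry.* The function $\Omega$ is symmetric, and $F_z(\rho,\sigma)=F_z(\sigma,\rho)$ because Schatten norms are invariant under adjoints.

*Faithfulness.* Clearly $F_z\ge0$, and $F_S\ge F_H\ge0$. Dephase all the states in one orthonormal basis, obtaining probability distributions $p_i$. Data processing and classical reduction give
$$\mathbf F(\vec\rho)\le1-\frac1{r(r-1)}\sum_{i<j}\sum_x\Big(\sqrt{p_i(x)}-\sqrt{p_j(x)}\Big)^2\le1.$$
If $\rho_i\ne\rho_j$, choose an eigenbasis of $\rho_i-\rho_j$. Then $p_i\ne p_j$, so $\mathbf F(\vec\rho)<1$. If all the states are equal, classical reduction gives $\mathbf F(\vec\rho)=1$.

*Orthogonality.* We have $F_z(\rho,\sigma)=0$ exactly when $\rho^{1/4z}\sigma^{1/4z}=0$, that is, when $\rho\sigma=0$. This settles $F_z$, and $F_H\le F_S\le F_U$ settles $F_S$.

*Direct sums.* For $F_z$, the matrix $\rho_i^{1/4z}\rho_j^{1/4z}$ is block diagonal, and its block $x$ contributes $p(x)F_z(\rho_i^x,\rho_j^x)$.

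For $F_S$, the block rows of any amplitude $A_i$ of $\rho_i$ have the form $\sqrt{p(x)}A_i^x$, where $A_i^x$ is an amplitude of $\rho_i^x$ (arbitrary if $p(x)=0$). Therefore
$$\Omega(\vec A)=\sum_xp(x)\,\Omega(\vec A^{\,x})\le\sum_xp(x)F_S(\vec\rho^{\,x}).$$
Equality holds for $A_i=\bigoplus_x\sqrt{p(x)}A_i^x$ when each tuple $\vec A^{\,x}$ is optimal.

*Joint concavity.* Use the direct-sum property, then trace out the register $x$ and apply data processing. ∎

### 4.3 Uniform continuity bounds

*Proof of Theorem 1.1(c).* For any amplitudes, the Cauchy–Schwarz inequality gives
$$|\langle A_i,A_j\rangle-\langle B_i,B_j\rangle|\le\|A_i-B_i\|_2+\|A_j-B_j\|_2 .$$
Averaging over $i\neq j$,
$$|\Omega(\vec A)-\Omega(\vec B)|\le\frac2r\sum_i\|A_i-B_i\|_2.\tag{4.1}$$
Taking $A_i=\sqrt{\rho_i}$ and $B_i=\sqrt{\sigma_i}$ proves (1.2).

Now let $\vec A$ be optimal for $\vec\rho$ in (3.2). By Lemma 2.1, choose amplitudes $B_i$ of $\sigma_i$ with $\langle A_i,B_i\rangle=F(\rho_i,\sigma_i)$. Then $\|A_i-B_i\|_2=d_B(\rho_i,\sigma_i)$, and
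$$F_S(\vec\rho)-F_S(\vec\sigma)\le\Omega(\vec A)-\Omega(\vec B).\tag{4.2}$$
Combining (4.1) with (4.2), and then exchanging the two tuples, proves (1.1) for $F_S=F_{\rm SDP}$. For two states, $F_S=F$ by (3.2) and Lemma 2.1. Averaging this two-state case of (1.1) over pairs proves (1.1) for $F_U$.

For (1.3), regard $|a\rangle=r^{-1/2}\vec A$ and $|b\rangle=r^{-1/2}\vec B$ as unit vectors in the direct sum of $r$ matrix spaces. By assumption, $\langle a|b\rangle\ge1-\varepsilon$. Let $\Pi$ be the orthogonal projection onto tuples with all entries equal. Then $\langle a|\Pi|a\rangle=r^{-2}\|\sum_iA_i\|_2^2$, and likewise for $b$. So (3.1) gives
$$\Omega(\vec A)-\Omega(\vec B)=\frac r{r-1}\operatorname{Tr}\big[\Pi\,(|a\rangle\langle a|-|b\rangle\langle b|)\big]\le\frac r{r-1}\sqrt{1-|\langle a|b\rangle|^2}.$$
The inequality holds because the only possible nonzero eigenvalues of $|a\rangle\langle a|-|b\rangle\langle b|$ are $\pm\sqrt{1-|\langle a|b\rangle|^2}$, each simple. Since $1-(1-\varepsilon)^2=\varepsilon(2-\varepsilon)$, the bound (1.3) follows from (4.2) and an exchange of the tuples. ∎

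## 5 Concluding remarks and future directions

The SDP and secrecy-based fidelities are two descriptions of the best average overlap of purifications. In this picture, $F_H$ uses the canonical purifications, $F_S=F_{\rm SDP}$ chooses one purification for each state, and $F_U$ chooses anew for each pair. This explains their order. It also shows that the interactive-proof interpretation of $S$ recalled in [NMLW24] applies to $F_{\rm SDP}$.

Two questions are not addressed here:

1. Does the multivariate geometric SDP fidelity of [NMLW24] have a description in terms of a single reference state, as $F_{\rm SDP}$ does?
2. What are the best constants in (1.1)–(1.3) for each $r$?

## A Proofs

### A.1 Proof of Proposition 4.1 (Data processing for $z$-fidelities)

Put $\theta=1/(2z)\in(0,1]$, $\tau=\mathcal N(\rho)$, and $\omega=\mathcal N(\sigma)$. By continuity of $F_z$, we may assume that all four states are positive definite: mix the inputs, and then the channel's output, with a small multiple of the maximally mixed state. Write the polar decompositions as
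$$\rho^{\theta/2}\sigma^{\theta/2}=UP^\theta,\qquad\tau^{\theta/2}\omega^{\theta/2}=VQ^\theta,$$
with $U,V$ unitary and $P,Q>0$. Then $\operatorname{Tr}P=F_z(\rho,\sigma)$ and $\operatorname{Tr}Q=F_z(\tau,\omega)$.

For $w\in\mathbb C$, define
$$X(w):=\tau^{-w/2}\,VQ^w\,\omega^{-w/2},\qquad g(w):=\operatorname{Tr}\big[P^{1-w}U^\dagger\rho^{w/2}\,\mathcal N^\dagger(X(w))\,\sigma^{w/2}\big].$$
The function $g$ is a finite linear combination of exponentials $e^{cw}$ with real $c$, so it is entire and bounded on the strip $0\le\mathfrak Rw\le1$. Imaginary powers of positive definite matrices are unitary, and we obtain the following.

- At $w=\theta$, we have $X(\theta)=I$, so $g(\theta)=\operatorname{Tr}[P^{1-\theta}U^\dagger UP^\theta]=\operatorname{Tr}P$.
- At $w=it$, the matrix $X(w)$ is unitary, so $\|\mathcal N^\dagger(X(w))\|_\infty\le1$. Hence $|g(w)|\le\|P^{1-it}\|_1=\operatorname{Tr}P$.
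- At $w=1+it$, inequality (2.2) gives
$$|g(w)|\le\big\|\sqrt\rho\;\mathcal N^\dagger(X(w))\sqrt\sigma\big\|_1\le\big\|\sqrt\tau\,X(w)\sqrt\omega\big\|_1=\|Q^{1+it}\|_1=\operatorname{Tr}Q .$$

The three-lines theorem yields $\operatorname{Tr}P\le(\operatorname{Tr}P)^{1-\theta}(\operatorname{Tr}Q)^\theta$. Since $\operatorname{Tr}P>0$ and $\theta>0$, we conclude that $\operatorname{Tr}P\le\operatorname{Tr}Q$. ∎
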